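# A Short Proof of the Recovery Bounds for Nonconvex $l_p$ Minimization with Partially Known Support and General Perturbations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compressed sensing recovers a nearly sparse signal from few linear measurements. İnce proved that, under a condition on two restricted isometry constants, $l_p$ minimization with $0<p<1$ is stable and robust when part of the support is known. He also proved a corresponding bound for a perturbed measurement matrix. A short, self-contained proof is given here. It applies the restricted isometry property to a single set of columns, and it needs neither a partition of the error into blocks nor a convex decomposition into sparse vectors. The hypothesis is weaker than the original one and the error constants are no larger. The perturbed case follows under the original assumption on the tail of the signal.

**Key words:** Compressed sensing, restricted isometry property, $l_p$ minimization, partially known support, perturbation

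## 1 INTRODUCTION

A signal with few significant coefficients can be determined from far fewer measurements than its length. One way to reconstruct it is to minimize the $l_p$ quasi-norm over all vectors consistent with the data. The thesis of İnce [1] bounds the error of this method in two situations: part of the support is known in advance, or the decoder has only a perturbed copy of the measurement matrix.

The central estimate is [1, Theorem 3.4.1], also published in [2] and restated below as Theorem 3.1. With an empty known set it is [1, Theorem 4.4.1]. That case, applied to the perturbed matrix, gives [1, Theorem 4.5.1].

### 1.1 Motivation

The difficulty in these theorems is that the restricted isometry property concerns sparse vectors, while the reconstruction error is not sparse. The proofs reviewed in Section 3.1 therefore break the error into many sparse vectors. This can be avoided. The small entries of the error are tested against just one vector, so it is enough to control the largest entries of that vector.

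Section 2 gives the notation and the one elementary inequality needed. Section 3 reviews earlier work and proves the main theorem. Section 4, on which Section 3 does not depend, treats general perturbations.

## 2 COMPRESSED SENSING

Throughout, $\Phi$ is a real $M\times N$ matrix with transpose $\Phi^*$, and $0<p\le1$. The vector $z_S$ agrees with $z$ on $S$ and vanishes elsewhere, and $z_k$ is a best $k$-term approximation of $z$. The inequality $|\alpha+\beta|^p\le|\alpha|^p+|\beta|^p$ is used freely.

### 2.1 Restricted Isometry Property

**Definition 2.1.** [3] *The matrix $\Phi$ has the restricted isometry property (RIP) of order $n$ with constant $\delta$ if*
$$\big|\,\|\Phi z\|_2^2-\|z\|_2^2\,\big|\le\delta\|z\|_2^2$$
*for every $z$ with at most $n$ nonzero entries. The least such $\delta$ is denoted by $\delta_n$.*

Equivalently, the Gram matrix of any $n$ or fewer columns is within $\delta$ of the identity in spectral norm. Hence
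$$\|(\Phi^*\Phi u)_W-u\|_2\le\delta\|u\|_2\qquad\text{if }\operatorname{supp}u\subseteq W,\ |W|\le n.\tag{2.1}$$

### 2.2 An Inequality for Vectors with Small Entries

**Lemma 2.2.** *Let $\|v\|_\infty\le t$ and $\|v\|_1\le qt$, where $q\ge0$ is an integer. For every $g\in\mathbb R^N$ there is a set $J\subseteq\operatorname{supp}v$ with $|J|\le q$ such that*
$$|\langle g,v\rangle|\le\sqrt{t\|v\|_1}\;\|g_J\|_2 .$$

*Proof.* Let $J$ index the $q$ largest values of $g_i^2$ on $\operatorname{supp}v$, or all of them if there are fewer. Let $\omega$ be the largest value left over, with $\omega=0$ if none is left. Since $|J|=q$ or $\omega=0$,
$$\sum_i|v_i|g_i^2=\omega\|v\|_1+\sum_i|v_i|(g_i^2-\omega)\le\omega qt+t\sum_{i\in J}(g_i^2-\omega)=t\|g_J\|_2^2 .$$
By the Cauchy–Schwarz inequality, $\langle g,v\rangle^2\le\|v\|_1\sum_i|v_i|g_i^2$. $\square$

The displayed step is the classical bathtub principle [4]. The lemma is a form of the duality between the $k$-support norm and the norm of the $k$ largest entries [5]. A related inner product estimate was used by Cai and Zhang [6].

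## 3 NONCONVEX COMPRESSED SENSING WITH PARTIALLY KNOWN SUPPORT

Let $x\in\mathbb R^N$ satisfy $\|y-\Phi x\|_2\le\epsilon$, and let $T$ be a known index set of size $s$. The signal is estimated by a solution $\hat x$ of
$$\min_z\|z_{T^c}\|_p^p\quad\text{subject to}\quad\|y-\Phi z\|_2\le\epsilon.\tag{3.1}$$
Fix $k$ and $a$ such that $k$ and $ak$ are positive integers, and put
$$r=x-x_T,\qquad \sigma=\frac{\|r-r_k\|_p^p}{k^{1-p/2}},\qquad b=a^{p/2-1}.$$

### 3.1 Earlier Results

Chartrand [7] gave RIP conditions for exact recovery with $p<1$. Saab, Chartrand and Yılmaz [8] treated noise and compressible signals. For $p=1$, Vaswani and Lu [9] studied minimization outside a known set, and Jacques [10] proved its stability by adapting an argument of Candès [11]. İnce carried this argument over to $p<1$.

**Theorem 3.1.** [1, Theorem 3.4.1] *Let $0<p<1$, $a>1$, $\delta=\delta_{s+(a+1)k}$ and $\mu=(\delta^2+\delta_{2ak}^2)^{1/2}$. If $\delta+a^{1/2-1/p}\mu<1$, then every solution of (3.1) obeys*
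$$\|\hat x-x\|_2^p\le C\epsilon^p+D\sigma,$$
*where*
$$C=\frac{2^p(1+b)(1+\delta)^{p/2}}{(1-\delta)^p-b\mu^p},\qquad D=2b\left[1+\frac{(1+b)\mu^p}{(1-\delta)^p-b\mu^p}\right].\tag{3.2}$$

The proofs in [1, 10, 11] sort the error into blocks and compare each block with the preceding one. They then sum a cross term for every block, after splitting that term in two.

Cai and Zhang [12] introduced a second method. They split the error at a threshold and show by induction that its small part is a convex combination of sparse vectors. These vectors are inserted into a quadratic identity with tuned parameters. Xu and Xu [13] found a similar decomposition and used it for a short proof of a different $l_1$ recovery condition. The decomposition is also used in the recent work of Zhang [14] on penalized estimators.

Song and Xia [15] extended [12] to $p<1$ and obtained condition (3.3) below for $T=\emptyset$. Ge, Chen and Ng [16] gave refined conditions for weighted $l_p$ minimization. No novelty is claimed here for the recovery threshold. The contribution is the proof.

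### 3.2 $l_p$ Minimization with Partially Known Support

The following theorem contains Theorem 3.1.

**Theorem 3.2.** *Let $0<p\le1$, and let $k$ and $ak$ be positive integers. Suppose that $\Phi$ has the RIP of order $s+(a+1)k$ with a constant*
$$\delta<(1+a^{1-2/p})^{-1/2}.\tag{3.3}$$
*Then every solution of (3.1) obeys*
$$\|\hat x-x\|_2^p\le(1+\Omega)\,\eta^p+2\Omega\,\sigma,\tag{3.4}$$
*where*
$$\eta=\frac{2\epsilon}{\sqrt{1-\delta}},\qquad\tau=\frac{\delta}{\sqrt{1-\delta^2}},\qquad\Omega=\frac{b(1+\tau^2)^{p/2}}{1-b\tau^p}.$$

Condition (3.3) says exactly that $\delta<1$ and $b\tau^p<1$.

*Proof.* Let $h=\hat x-x$, so that $\|\Phi h\|_2\le2\epsilon$. Put $T_0=\operatorname{supp}r_k$, $S=T\cup T_0$ and $L=ak$. Define $t\ge0$ and $R$ by
$$Lt^p=\|h_{S^c}\|_p^p,\qquad R=\sqrt L\,t .$$
The set $B=\{i\notin S:|h_i|>t\}$ has at most $L$ elements. Write $u=h_{S\cup B}$, $v=h-u$ and $q=L-|B|$. Then $\|v\|_\infty\le t$ and $\|v\|_p^p\le qt^p$, so
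$$\|v\|_1\le qt,\qquad\|v\|_2^2\le t\|v\|_1\le R^2.\tag{3.5}$$

*Minimality bounds $R$ in terms of $u$.* Since $x$ is feasible,
$$\|x_{T_0}\|_p^p+\|x_{S^c}\|_p^p\ge\|\hat x_{T^c}\|_p^p\ge\|x_{T_0}\|_p^p-\|h_{T_0}\|_p^p+Lt^p-\|x_{S^c}\|_p^p .$$
Here $x_{S^c}=r-r_k$, and $\|h_{T_0}\|_p^p\le k^{1-p/2}\|u\|_2^p$ by Hölder's inequality. Rearranging and multiplying by $L^{p/2-1}$ gives
$$R^p\le b\,(\|u\|_2^p+2\sigma).\tag{3.6}$$

*The RIP bounds $u$ in terms of $R$.* We claim that
$$\|u\|_2\le\eta+\tau R.\tag{3.7}$$
We may assume $u\ne0$. Take $J$ from Lemma 2.2 for $g=\Phi^*\Phi u$, and let $W=S\cup B\cup J$. Then $|W|\le s+k+L$, so $\|g_W-u\|_2\le\delta\|u\|_2$ by (2.1). The angle between $g_W$ and $u$ is therefore acute, with sine at most $\delta$ and tangent at most $\tau$.

The component of $g_W$ along $u$ has length $\|\Phi u\|_2^2/\|u\|_2$. The orthogonal component agrees with $g$ on $J$, because $u$ vanishes there. Thus $\|g_J\|_2\le\tau\|\Phi u\|_2^2/\|u\|_2$. Lemma 2.2 and (3.5) now give
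$$\|\Phi u\|_2^2=\langle\Phi u,\Phi h\rangle-\langle g,v\rangle\le2\epsilon\|\Phi u\|_2+\tau R\,\frac{\|\Phi u\|_2^2}{\|u\|_2}.$$
Multiplying by $\|u\|_2/\|\Phi u\|_2^2$ and using $\|\Phi u\|_2\ge\sqrt{1-\delta}\,\|u\|_2$ proves (3.7).

*Combining the two bounds.* Substituting (3.7) into (3.6) gives
$$R^p\le\frac{b(\eta^p+2\sigma)}{1-b\tau^p}.$$
Since $u$ and $v$ are orthogonal,
$$\|h\|_2\le\sqrt{(\eta+\tau R)^2+R^2}\le\eta+\sqrt{1+\tau^2}\,R .$$
Taking $p$-th powers yields $\|h\|_2^p\le\eta^p+\Omega(\eta^p+2\sigma)$, which is (3.4). $\square$

*Proof of Theorem 3.1.* The hypothesis says that $\delta<1$ and $b\nu^p<1$, where $\nu=\mu/(1-\delta)$. Since $\tau\le\delta/(1-\delta)\le\nu$, Theorem 3.2 applies, and
$$\Omega\le\Omega_0:=\frac{b(1+\nu^p)}{1-b\nu^p}.$$
The constants (3.2) can be written as
$$C=(1+\Omega_0)\left(\frac{2\sqrt{1+\delta}}{1-\delta}\right)^p,\qquad D=2\Omega_0 ,$$
so they are at least as large as those in (3.4). $\square$

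**Corollary 3.3.** *Under the hypotheses of Theorem 3.2, if $x$ has at most $k$ nonzero entries outside $T$, then $\|\hat x-x\|_2\le(1+\Omega)^{1/p}\eta$.*

*Proof.* In this case $\sigma=0$. $\square$

By the same comparison of constants, this contains the sparse case [1, Theorem 3.4.2].

**Remark 3.4.** In [1], Theorem 3.1 is printed with a strict inequality, which cannot hold when $\epsilon=\sigma=0$. In every other case strictness follows as well. If $\delta>0$, then $\tau<\nu$ and $\Omega<\Omega_0$. If $\delta=0$, the columns of $\Phi$ are orthonormal, so $\|h\|_2\le2\epsilon$, whereas $C>2^p$ and $D>0$.

**Remark 3.5.** For $p=1$ and $T=\emptyset$, condition (3.3) is the condition $\delta_{(a+1)k}<\sqrt{a/(a+1)}$ of Cai and Zhang. For $a\ge1/3$ it cannot be relaxed uniformly in $k$ [12, Theorem 2.2]. With $a=1$ and $\delta_{2k}=0.2$, the coefficients of $\epsilon$ and $\sigma$ in (3.4) are below $5.11$ and $2.57$. The formulas (3.2) give about $8.47$ and $4.19$.

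**Remark 3.6.** Inequality (3.6) is the standard consequence of minimality, and the split at level $t$ comes from [12]. Lemma 2.2 is a dual counterpart of the decomposition in [12, 13]. The factor $\delta/\sqrt{1-\delta^2}$ also arises in the block proof of the condition $\delta_{2k}<4/\sqrt{41}$, for which see [17] and [18, Chapter 6]. The simplification consists in choosing $J$ from the entries of $\Phi^*\Phi u$. After this choice only the columns in $W$ are involved, so the block sums, the induction and the quadratic identity are all unnecessary.

## 4 NONCONVEX COMPRESSED SENSING FOR GENERAL PERTURBATIONS

Herman and Strohmer [19] studied the model in which $y=\Phi x$, but the decoder receives $\hat y=y+e$ and $A=\Phi+E$. Their two auxiliary estimates are reproved here for completeness.

### 4.1 Notations and Symbols

Let $\|\cdot\|_2^{(m)}$ be the largest spectral norm of a submatrix with at most $m$ columns. Suppose that
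$$\|E\|_2\le\varepsilon_\Phi\|\Phi\|_2,\qquad\|E\|_2^{(m)}\le\varepsilon_\Phi^{(m)}\|\Phi\|_2^{(m)},\qquad\|e\|_2\le\varepsilon_y\|y\|_2 .$$
In this section $T=\emptyset$ and $k=K$. Thus $K$ and $aK$ are positive integers and $\sigma=K^{p/2-1}\|x-x_K\|_p^p$. For $x\ne0$ and $\delta_K<1$, put
$$\alpha=\frac{\|x-x_K\|_2}{\|x_K\|_2},\quad\beta=\frac{\|x-x_K\|_1}{\sqrt K\|x_K\|_2},\quad\kappa=\sqrt{\frac{1+\delta_K}{1-\delta_K}},\quad\gamma=\frac{\|\Phi\|_2}{\sqrt{1-\delta_K}} .$$
As in [1, 19], the signal is assumed to satisfy
$$\kappa(\alpha+\beta)<1.\tag{4.1}$$
Define
$$d_m=(1+\delta_m)(1+\varepsilon_\Phi^{(m)})^2-1,\qquad\varepsilon'=\left(\frac{\varepsilon_\Phi^{(K)}\kappa+\varepsilon_\Phi\gamma\alpha}{1-\kappa(\alpha+\beta)}+\varepsilon_y\right)\|y\|_2 .$$
The estimate $\hat x$ is now a solution of
$$\min_z\|z\|_p^p\quad\text{subject to}\quad\|\hat y-Az\|_2\le\varepsilon'.\tag{4.2}$$

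### 4.2 RIP for $A$ and the Total Perturbation Bound

Let $v$ be as in Lemma 2.2, and let a matrix $G$ have the RIP of order $q$ with constant $\delta$. For $g=G^*Gv$ we have $\langle g,v\rangle=\|Gv\|_2^2$ and $\|g_J\|_2\le\sqrt{1+\delta}\,\|Gv\|_2$. The lemma therefore gives
$$\|Gv\|_2\le\sqrt{(1+\delta)\,t\|v\|_1}.\tag{4.3}$$

**Lemma 4.1.** [19] *The matrix $A$ has the RIP of order $m$ with constant $d_m$. If (4.1) holds, then $\|\hat y-Ax\|_2\le\varepsilon'$.*

*Proof.* For an $m$-sparse unit vector $z$,
$$\big|\|Az\|_2^2-1\big|\le\delta_m+2\|\Phi z\|_2\|Ez\|_2+\|Ez\|_2^2\le\delta_m+(1+\delta_m)\big(2\varepsilon_\Phi^{(m)}+(\varepsilon_\Phi^{(m)})^2\big)=d_m .$$

Next let $z=x-x_K$. At most $K$ entries of $z$ exceed $t=\|z\|_1/K$ in magnitude. Applying the RIP to these entries and (4.3) to the others gives the inequality of Needell and Tropp [20],
$$\|\Phi z\|_2\le\sqrt{1+\delta_K}\,\big(\|z\|_2+\|z\|_1/\sqrt K\big).$$
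Writing $x=x_K+z$, we obtain
$$\|y\|_2\ge\sqrt{1-\delta_K}\,\|x_K\|_2\,\big(1-\kappa(\alpha+\beta)\big),$$
$$\|Ex\|_2\le\sqrt{1-\delta_K}\,\|x_K\|_2\,\big(\varepsilon_\Phi^{(K)}\kappa+\varepsilon_\Phi\gamma\alpha\big).$$
Hence $\|\hat y-Ax\|_2\le\|Ex\|_2+\|e\|_2\le\varepsilon'$. $\square$

### 4.3 Stability in Completely Perturbed $l_p$ Minimization

**Theorem 4.2.** *Assume (4.1), $a\ge1$, and*
$$d:=\min\{d_{(a+1)K},\,d_{2aK}\}<(1+a^{1-2/p})^{-1/2}.$$
*Then every solution of (4.2) obeys (3.4) with $\delta=d$ and $\epsilon=\varepsilon'$.*

*Proof.* By Lemma 4.1, $x$ is feasible and $A$ has the RIP of order $(a+1)K$ with constant $d$. Apply Theorem 3.2 to $A$ and $\hat y$. $\square$

**Remark 4.3.** This contains [1, Theorem 4.5.1]. The hypothesis of that theorem rearranges to
$$d_{2aK}<\frac1{1+\sqrt2\,a^{1/2-1/p}},$$
which implies the one above. Its constants are (3.2) with $d_{(a+1)K}$ and $d_{2aK}$ in place of $\delta$ and $\delta_{2ak}$. They are meaningful when their denominator is positive, which is automatic if $d_{(a+1)K}\le d_{2aK}$. Whenever it is positive, the comparison in Section 3.2 shows that ours are no larger, since (3.4) increases with $\delta$. For $K$-sparse $x$, one has $\sigma=0$ and $\varepsilon'=(\kappa\varepsilon_\Phi^{(K)}+\varepsilon_y)\|y\|_2$.

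The thesis also gives a second perturbation bound with different constants, modelled on [8]. It follows from (4.3).

**Theorem 4.4.** *Assume (4.1) and $d_{(a+1)K}<1$. Put*
$$c=\Big(\frac p{2-p}\Big)^{p/2},\qquad\lambda=\sqrt{\frac{1+d_{aK}}{1-d_{(a+1)K}}},\qquad\eta=\frac{2\varepsilon'}{\sqrt{1-d_{(a+1)K}}} .$$
*If $bc\lambda^p<1$, then every solution of (4.2) obeys*
$$\|\hat x-x\|_2^p\le\frac{(1+bc)\,\eta^p+2bc(1+\lambda^p)\,\sigma}{1-bc\lambda^p}.\tag{4.4}$$

*Proof.* Define $h,T_0,L,t,R$ as in the proof of Theorem 3.2. This time let $u$ keep the entries of $h$ on $T_0$ and the $L$ largest in magnitude of the others, and let $v=h-u$. By Lemma 4.1, $\|Ah\|_2\le2\varepsilon'$, and (3.6) holds as before.

Put $\xi=\|v\|_\infty$ and $t'=\max\{\xi,pt\}$. If $v\ne0$, each of the $L$ additional entries has magnitude at least $\xi$. By concavity of the $p$-th power,
$$\|v\|_1\le\xi^{1-p}L(t^p-\xi^p)\le pL(t-\xi).$$
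In all cases, therefore, $\|v\|_\infty\le t'$, $\|v\|_1\le Lt'$, and
$$\|v\|_2^2\le t'\|v\|_1\le\max\{p/4,\,p^2\}R^2\le c^{2/p}R^2 .$$
Using (4.3) in $\|Au\|_2\le2\varepsilon'+\|Av\|_2$, together with the RIP, gives $\|u\|_2\le\eta+\lambda c^{1/p}R$. It follows from this and (3.6) that
$$R^p\le\frac{b(\eta^p+2\sigma)}{1-bc\lambda^p},\qquad\|h\|_2^p\le\eta^p+c(1+\lambda^p)R^p .$$
Together these are (4.4). $\square$

**Remark 4.5.** Since $c\le1$, the denominator in (4.4) may be replaced by $1-b\lambda^p$ when the latter is positive. This gives exactly the constants of [1, Theorem 4.3.2]. That statement is read here with two corrections dictated by its own derivation [1, (4.29)]:

- The right side of [1, (4.20)] is $2a^{2/p-1}$ instead of the printed $a^{2/p}$. The condition is then $d_{(a+1)K}<1$ and $b\lambda^p<1$.
- The factor multiplying $\|x-x_K\|_p^p$ is $K^{p/2-1}$ instead of the printed $a^{p/2-1}$.

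## 5 CONCLUSION

The recovery theorem for $l_p$ minimization with partially known support reduces to two scalar inequalities, (3.6) and (3.7). The first expresses minimality. The second follows from Lemma 2.2 and the RIP on one set of columns. The constant $\delta_{2ak}$ is not needed, and nothing is lost in the error bound. Under the tail condition (4.1), the same theorem applies directly to a perturbed measurement matrix.

## LIST OF REFERENCES

[1] T. İnce. (2012). *Nonconvex $l_p$ Minimization for Compressed Sensing under General Perturbations*. Ph.D. thesis, University of Gaziantep.

[2] T. Ince, A. Nacaroglu, and N. Watsuji. (2013). Nonconvex compressed sensing with partially known signal support. *Signal Processing*, 93, 338–344.

[3] E. J. Candès and T. Tao. (2005). Decoding by linear programming. *IEEE Trans. Inform. Theory*, 51 (12) 4203–4215.

[4] E. H. Lieb and M. Loss. (2001). *Analysis*, 2nd edition. American Mathematical Society.

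[5] A. Argyriou, R. Foygel, and N. Srebro. (2012). Sparse prediction with the $k$-support norm. *Advances in Neural Information Processing Systems*, 25.

[6] T. T. Cai and A. Zhang. (2013). Compressed sensing and affine rank minimization under restricted isometry. *IEEE Trans. Signal Process.*, 61 (13) 3279–3290.

[7] R. Chartrand. (2007). Exact reconstruction of sparse signals via nonconvex minimization. *IEEE Signal Process. Lett.*, 14 (10) 707–710.

[8] R. Saab, R. Chartrand, and Ö. Yılmaz. (2008). Stable sparse approximations via nonconvex optimization. *Proc. ICASSP*, 3885–3888.

[9] N. Vaswani and W. Lu. (2010). Modified-CS: Modifying compressive sensing for problems with partially known support. *IEEE Trans. Signal Process.*, 58 (9) 4595–4607.

[10] L. Jacques. (2010). A short note on compressed sensing with partially known signal support. *Signal Processing*, 90 (12) 3308–3312.

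[11] E. J. Candès. (2008). The restricted isometry property and its implications for compressed sensing. *Comptes Rendus Mathématique*, 346, 589–592.

[12] T. T. Cai and A. Zhang. (2014). Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Inform. Theory*, 60 (1) 122–132. arXiv:1306.1154.

[13] G. Xu and Z. Xu. (2013). On the $\ell_1$-norm invariant convex $k$-sparse decomposition of signals. arXiv:1305.6021.

[14] R. Y. Zhang. (2026). Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. arXiv:2608.29018.

[15] C.-B. Song and S.-T. Xia. (2013). Sparse signal recovery by $\ell_q$ minimization under restricted isometry property. arXiv:1310.2410.

[16] H. Ge, W. Chen, and M. K. Ng. (2024). Uniform RIP bounds for recovery of signals with partial support information by weighted $\ell_p$-minimization. *CSIAM Trans. Appl. Math.*, 5 (1) 18–57.

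[17] J. Andersson and J.-O. Strömberg. (2014). On the theorem of uniform recovery of random sampling matrices. *IEEE Trans. Inform. Theory*, 60 (3). arXiv:1206.5986.

[18] S. Foucart and H. Rauhut. (2013). *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.

[19] M. A. Herman and T. Strohmer. (2010). General deviants: An analysis of perturbations in compressed sensing. *IEEE J. Sel. Topics Signal Process.*, 4 (2) 342–349.

[20] D. Needell and J. A. Tropp. (2009). CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. *Appl. Comput. Harmon. Anal.*, 26, 301–321.
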